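\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newenvironment{pf}{\par\noindent{\bf\emph{Proof:}}\ }{\hfill$\square$\par\smallskip}
\newcommand{\J}{{\cal J}}
\newcommand{\V}{{\cal V}}
\newcommand{\G}{{\cal G}}
\newcommand{\B}{{\cal B}}
\newcommand{\grank}{\operatorname{grank}}

\begin{document}

\title{\LARGE PTSC: a Short Proof of the Single-Input Criterion\\ under Complex Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the criterion of Zhang and Xia for perturbation-tolerant structural controllability (PTSC). For a structurally controllable single-input system, the criterion decides whether every controllable realization stays controllable under all complex perturbations of prescribed entries. The original proof shows that a nonzero root of an irreducible generic pencil depends on every column of the pencil. We need only one such column, and homogeneity supplies it. A cofactor that omits this column generically does not vanish at the root, so the root can be turned into an uncontrollable mode. The proof also shows that the criterion can be verified in $O(\kappa n^3)$ time for $n$ states and $\kappa\ge1$ perturbed columns.
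\end{abstract}

\section{Introduction}
Faults and attacks can change the weights of some links in a networked system, and one would like to know whether controllability survives such changes. For a system with known parameters, this is measured by the distance to uncontrollability \cite{Eising}. Restricting the changes to a given structure leads to the \emph{structured controllability radius problem} (SCRP) \cite{Karow}. When only the zero pattern is known, structural controllability \cite{Lin} asks for one controllable realization, while its strong version \cite{Mayeda} asks for controllability at all nonzero values of the parameters.

Zhang and Xia \cite{ZX} introduced perturbation-tolerant structural controllability (PTSC), in which the system and the perturbation have separate patterns. Their main theorem characterizes PTSC of single-input systems by two tests for each perturbed entry. A generic rank test excludes the zero mode, and a weighted matching test on a Dulmage--Mendelsohn (DM) decomposition excludes the nonzero modes. The notion is developed further in the journal article \cite{ZXWZ}, and a variant whose unspecified entries must be nonzero is studied in \cite{PSSC}. Most of the work in \cite{ZX} concerns the nonzero modes. It takes a lemma on how the roots of a DM-irreducible pencil depend on each column, a rank analysis of chains of blocks, and a separation of the roots of different blocks.\footnote{All comparisons and statement numbers refer to the arXiv version \cite{ZX}. We did not have access to the full texts of \cite{ZXWZ,PSSC}.}

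The tools of our proof are classical. Asking which indeterminates occur in a factor of a determinant goes back to Frobenius (see \cite[Sec.~2.2]{Murota}), and irreducibility arguments were applied to structural controllability in \cite{Hosoe}. Generic zeros of structured systems and polynomial matrices are described in \cite{Woude}, \cite[Ch.~6]{Murota} and \cite{Belur}. The link between cofactors and directed paths is familiar from sparse matrix theory \cite{Gilbert}. We use no theorem on generic zeros or on irreducibility of determinants, and no result of \cite{ZX}.

In this paper, we prove \cite[Theorem~1]{ZX} in full. The contributions are the following.

1) The nonzero modes are settled by comparing one irreducible factor with one cofactor (Proposition~\ref{nonzero}). The column of the cofactor is chosen \emph{after} the factor. This removes the need for the three steps listed above.

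2) The weighted matching test is read as a reachability test. As a result, the verification bound $O(\ell n^4)$ given in \cite{ZX} for $\ell$ perturbed entries drops to $O(\kappa n^3)$, where $\kappa\le\min\{\ell,n+1\}$ is the number of perturbed columns.

The reduction to one entry and the division into zero and nonzero modes are ideas of \cite{ZX}. We keep both and give short proofs of them.

Section II recalls PTSC, and Section III collects the facts on matchings that we need. Section IV proves the criterion. Section V explains how the proof produces feasible perturbations for the SCRP, and Section VI concludes.

Notations: We write $\J_p=\{1,\dots,p\}$, and $N[R,C]$ for the submatrix of $N$ with rows $R$ and columns $C$. An empty matrix has rank $0$, and the $0\times0$ determinant is $1$. The $n\times(n+1)$ matrix $E_{ij}$ has a one at $(i,j)$ and zeros elsewhere. A polynomial \emph{contains} a variable if it has positive degree in it. ``Almost all'' means all outside the zero set of some nonzero polynomial.

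\section{The Notion of PTSC}
\subsection{Structured Matrix}
A structured matrix $\bar N$ has entries in $\{0,*\}$. Its realizations are the complex matrices that vanish wherever $\bar N$ does, and they form a vector space ${\bf S}_{\bar N}$. Replacing the stars by distinct indeterminates, called \emph{parameters}, gives the generic matrix of $\bar N$. The generic rank $\grank$ of either matrix is the largest rank of a realization. Almost all realizations attain it. The pattern $\bar N\vee\bar N'$ has a star wherever $\bar N$ or $\bar N'$ has one.

\subsection{Notion of PTSC}
We identify the single-input system $\dot x=Ax+bu$ with $H=[A,b]\in{\mathbb C}^{n\times(n+1)}$, and put
\[
H_\lambda=[A-\lambda I,b],\quad D(H)=\det[b,Ab,\dots,A^{n-1}b].
\]
By Kalman's test, $H$ is controllable if and only if $D(H)\ne0$. By the Popov--Belevitch--Hautus test \cite{Hautus}, this holds if and only if $H$ has no \emph{uncontrollable mode}, that is, no $z\in{\mathbb C}$ with $q^\intercal H_z=0$ for some $q\ne0$. A structured pair $(\bar A,\bar b)$ is \emph{structurally controllable} if it has a controllable realization.

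\begin{definition}[PTSC, \cite{ZX}]
Let $(\bar A,\bar b)$ be structurally controllable and $\bar F\in\{0,*\}^{n\times(n+1)}$. The pair is PTSC with respect to (w.r.t.) $\bar F$ if $H+\Delta$ is controllable for every controllable $H\in{\bf S}_{[\bar A,\bar b]}$ and every $\Delta\in{\bf S}_{\bar F}$.
\end{definition}

Throughout the paper, $(\bar A,\bar b)$ is structurally controllable and $\bar F$ is arbitrary. Let $U$ be the generic matrix of
\[
\bar U=[\bar A,\bar b]\vee\bar F,
\]
with parameters $t=(t_{rc})$, and let $U_\lambda=U-\lambda[I,0]$. A numerical value of $t$ is the same thing as a realization of $\bar U$. We regard $D$ as a polynomial in $t$. It is nonzero because ${\bf S}_{[\bar A,\bar b]}\subseteq{\bf S}_{\bar U}$.

\section{Preliminaries and Terminologies}
\subsection{Graph Theory}
Let $N$ be a matrix of polynomials. Its bipartite graph $\B(N)$ joins row $r$ to column $c$ when $N_{rc}\ne0$. A matching is a set of disjoint edges, and it is perfect if it covers all vertices. If the rows and columns have the same index set, the digraph ${\cal D}(N)$ has an arc $r\to c$ when $N_{rc}\ne0$. We say that $c$ \emph{reaches} $i$ if there is a directed path from $c$ to $i$, possibly of length zero. The next two facts are standard.

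\begin{lemma}\label{path}
Let $N$ be square, with index set $W$ and no zero diagonal entry, and let $i,c\in W$. Then $\B(N[W\setminus\{i\},W\setminus\{c\}])$ has a perfect matching if and only if $c$ reaches $i$ in ${\cal D}(N)$.
\end{lemma}
\begin{pf}
Given a simple path from $c$ to $i$, use its arcs together with the diagonal entries at the vertices off the path. Conversely, view a perfect matching as a bijection $\sigma:W\setminus\{i\}\to W\setminus\{c\}$, and extend it to a permutation by $\sigma(i)=c$. The cycle through $i$ gives the path $c,\sigma(c),\dots,i$.
\end{pf}

\begin{lemma}\label{terms}
Let $N$ be a square submatrix of $U_\lambda$. Expand $\det N$ over the perfect matchings of $\B(N)$, and multiply out the entries $t_{rr}-\lambda$. Then no monomial occurs twice. Hence $\det N$ is nonzero if $\B(N)$ has a perfect matching. It is also homogeneous in $(t,\lambda)$.
\end{lemma}
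\begin{pf}
The parameters in a monomial identify the entries they came from. Every other row contributed $\lambda$, which occurs at most once in that row. So the monomial determines the term. Homogeneity holds because all entries are linear forms.
\end{pf}

\subsection{DM-Decomposition}\label{dm}
We need the DM-decomposition only when $\B(N)$ has a perfect matching. It is then obtained as follows; see \cite[Sec.~2.2.3]{Murota} or \cite[Sec.~2.2]{Berczi}. Relabel the columns so that a perfect matching lies on the diagonal. Let $\V_1,\dots,\V_d$ be the strongly connected components of ${\cal D}(N)$, in any order such that
\begin{equation}\label{order}
\text{an arc from $\V_k$ to $\V_l$ exists only if } k\le l.
\end{equation}
This makes $N$ upper block triangular, and the \emph{DM-components} are the graphs $\B(N[\V_k,\V_k])$. Each edge $(r,c)$ of a DM-component lies in a perfect matching of that component, by Lemma~\ref{path}, since $c$ reaches $r$ within $\V_k$.

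\section{Necessary and Sufficient Condition}
\subsection{Reduction to One Entry}
We begin with an algebraic form of the one-edge preservation principle of \cite{ZX}.

\begin{proposition}\label{reduce}
$(\bar A,\bar b)$ is PTSC w.r.t.\ $\bar F$ if and only if $D$ contains no $t_{ij}$ with $\bar F_{ij}=*$.
\end{proposition}
\begin{pf}
Sufficiency: A perturbation in ${\bf S}_{\bar F}$ does not change the value of $D$.

Necessity: For controllable $H\in{\bf S}_{[\bar A,\bar b]}$, the polynomial $\Delta\mapsto D(H+\Delta)$ has no complex zero on ${\bf S}_{\bar F}$, so it is constant. Such $H$ are dense, so $D(H+\Delta)=D(H)$ on all of ${\bf S}_{[\bar A,\bar b]}\times{\bf S}_{\bar F}$. Every realization of $\bar U$ is such a sum with $H$ zero at the perturbed positions. Hence $D$ does not depend on those positions.
\end{pf}

Now fix $(i,j)$ with $\bar F_{ij}=*$, and delete column $j$ to obtain the square pencil
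\[
M(\lambda)=U_\lambda[\J_n,\J_{n+1}\setminus\{j\}].
\]
For a numerical value of $t$, call $z\in{\mathbb C}$ \emph{critical} if row $i$ of $M(z)$ is a linear combination of the other rows. Equivalently,
\begin{equation}\label{crit}
q^\intercal M(z)=0\quad\text{for some $q$ with } q_i\ne0.
\end{equation}

\begin{proposition}\label{pbh}
$D$ does not contain $t_{ij}$ if and only if, for almost all $t$, there is no critical value.
\end{proposition}
\begin{pf}
Let $H\in{\bf S}_{\bar U}$ be controllable. If $q^\intercal(H_z+sE_{ij})=0$ with $q\ne0$, then $q^\intercal M(z)=0$, and $q_i\ne0$ because $q^\intercal H_z\ne0$. Conversely, (\ref{crit}) gives $q^\intercal(H_z+sE_{ij})=0$ for
\begin{equation}\label{shift}
s=-q^\intercal H_z[\J_n,\{j\}]/q_i.
\end{equation}
So a critical value exists exactly when $s\mapsto D(H+sE_{ij})$ has a root. If $D$ does not contain $t_{ij}$, this polynomial is a nonzero constant. Otherwise it is nonconstant for almost all $H$, and has a root.
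\end{pf}

\subsection{Condition for Zero Mode}
Let $M'(\lambda)$ be $M(\lambda)$ without row $i$.

\begin{proposition}\label{zero}
If $\grank M(0)=n$ or $\grank M'(0)=n-2$, then $0$ is noncritical for almost all $t$. Otherwise $0$ is critical for almost all $t$.
\end{proposition}
\begin{pf}
For almost all $t$, both matrices have their generic ranks, and the realization of $\bar U$ is controllable and so has rank $n$. Then $M(0)$ has rank $n$ or $n-1$, and $M'(0)$ has rank $n-1$ or $n-2$. The value $0$ is critical exactly when the two ranks agree, that is, when both are $n-1$.
\end{pf}

\subsection{Condition for Nonzero Mode}\label{secnonzero}
We first check that $\B(M(\lambda))$ has a perfect matching. Append the row $[0,\dots,0,1]$ to $U_\lambda$, giving a square matrix $K$ with no zero diagonal entry. If $j\le n$, row $j$ of the controllability matrix of $U$ is nonzero, since $D\ne0$. Its entries are sums of products $U_{jr_1}U_{r_1r_2}\cdots U_{r_l,n+1}$, so $j$ reaches $n+1$ in ${\cal D}(K)$. This is also true for $j=n+1$. Lemma~\ref{path} gives the matching.

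Relabel the columns of $M(\lambda)$ so that this matching is the diagonal. The rows keep their labels, so critical values are unchanged. Define
\begin{align*}
S&=\{c\in\J_n: c\text{ reaches } i\text{ in }{\cal D}(M(\lambda))\},\\
f&=\det M(\lambda)[S,S].
\end{align*}
Then $i\in S$, and no arc enters $S$ from outside:
\begin{equation}\label{closed}
M(\lambda)[\J_n\setminus S,S]=0.
\end{equation}
Thus $f$ divides $\det M(\lambda)$. By Lemma~\ref{terms}, $f$ is nonzero and homogeneous.

Call a nonzero polynomial in ${\mathbb C}[t,\lambda]$ \emph{pure} if it has the form $\alpha(t)\lambda^m$ with $m\ge0$. The gap between the highest and lowest powers of $\lambda$ adds under multiplication, so a product is pure if and only if all its factors are. The next proposition is the main step.

\begin{proposition}\label{nonzero}
If $f$ is pure, then for almost all $t$ there is no nonzero critical value. Otherwise, for almost all $t$ there is one.
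\end{proposition}
\begin{pf}
Let $f=\alpha(t)\lambda^m$. If $\alpha(t)\ne0$ and $z\ne0$, then $M(z)[S,S]$ is invertible. By (\ref{closed}), any $q$ with $q^\intercal M(z)=0$ vanishes on $S$. In particular $q_i=0$, so $z$ is not critical.

Now suppose $f$ is not pure, and let $p$ be an irreducible factor of $f$ that is not pure. Then $p$ contains $\lambda$. As a factor of a homogeneous polynomial, $p$ is homogeneous. A homogeneous polynomial in $\lambda$ alone is pure, so $p$ also contains a parameter $\tau$. Since $p$ divides $f$, this parameter lies in a column $c\in S$. Put
\[
g=\det M(\lambda)[\J_n\setminus\{i\},\J_n\setminus\{c\}].
\]
As $c$ reaches $i$, Lemmas~\ref{path} and~\ref{terms} give $g\ne0$. But $\lambda g$ does not contain $\tau$, so $p$ does not divide $\lambda g$.

By Gauss's lemma, $p$ and $\lambda g$ are therefore coprime in ${\mathbb C}(t)[\lambda]$. Clearing denominators in B\'ezout's identity gives
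\[
up+v\lambda g=\rho,\qquad u,v\in{\mathbb C}[t,\lambda],\quad 0\ne\rho\in{\mathbb C}[t].
\]
Take any $t$ at which $\rho$ and the leading coefficient of $p$ in $\lambda$ are nonzero, and let $z$ be a root of $p(t,\cdot)$. The identity gives $z\ne0$ and $g(t,z)\ne0$, so the rows of $M(z)$ other than row $i$ are independent. Yet $M(z)$ is singular, because $p$ divides $\det M(\lambda)$. Hence $z$ is critical.
\end{pf}

\begin{remark}
In \cite[Lemma~8]{ZX}, a matching selects the column to be omitted. One must then know that the root depends on that column, whichever it is, and this is the purpose of \cite[Lemma~7, part~3]{ZX}. Above, every column in $S$ has a nonzero cofactor in row $i$, so the factor $p$ is free to select the column.
\end{remark}

It remains to express the purity of $f$ in the terms of \cite{ZX}. Let $\V_1,\dots,\V_d$ be the components of Section~\ref{dm} for $M(\lambda)$, let $\G_1,\dots,\G_d$ be the DM-components, and let $i\in\V_{i^*}$. An edge is a \emph{$\lambda$-edge} if its entry contains $\lambda$, and a \emph{self-loop} if its entry is some $t_{rr}-\lambda$. Set $\gamma_{\rm nz}(\G_k)=1$ if $\G_k$ has a self-loop, or has two perfect matchings with different numbers of $\lambda$-edges. Otherwise set $\gamma_{\rm nz}(\G_k)=0$. Let
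\[
\Omega_j=\{k:1\le k\le i^*,\ \gamma_{\rm nz}(\G_k)=1\}.
\]
For $k\le i^*$, put $W_k=\V_k\cup\dots\cup\V_{i^*}$ and
\[
\G_{ki^*}=\B\big(M(\lambda)[W_k\setminus\{i\},W_k]\big).
\]
In this graph, the edges belonging to $\G_k$ have weight $1$ and all others have weight $0$. Let $w_k$ be the minimum weight of a matching of maximum cardinality.

\begin{lemma}\label{translate}
$f$ is pure if and only if $w_k=|\V_k|$ for every $k\in\Omega_j$.
\end{lemma}
\begin{pf}
Let $f_k=\det M(\lambda)[\V_k,\V_k]$, whose terms do not cancel by Lemma~\ref{terms}. A self-loop of $\G_k$ lies in a perfect matching, and so produces two different powers of $\lambda$ in $f_k$. Without self-loops, the exponents of $\lambda$ in $f_k$ are the numbers of $\lambda$-edges in the perfect matchings. So $f_k$ is pure exactly when $\gamma_{\rm nz}(\G_k)=0$. The set $S$ is a union of components, all with $k\le i^*$ by (\ref{order}), and $f$ is the product of their $f_k$. Hence
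\begin{equation}\label{reach}
f\text{ is pure}\iff \V_k\cap S=\emptyset\text{ for every }k\in\Omega_j.
\end{equation}

The diagonal covers all rows of $\G_{ki^*}$, so each maximum matching misses exactly one column. By (\ref{order}), the edges of weight $1$ are exactly the edges at the columns in $\V_k$. The weight of the matching is thus $|\V_k|-1$ if the missed column is in $\V_k$, and $|\V_k|$ otherwise. Every path from $\V_k$ to $i$ stays in $W_k$, again by (\ref{order}). So Lemma~\ref{path} shows that a column $c\in\V_k$ can be missed exactly when $c\in S$. Therefore $w_k=|\V_k|$ if and only if $\V_k\cap S=\emptyset$.
\end{pf}

\subsection{Necessary and Sufficient Condition}
We can now prove the criterion.

\begin{theorem}[{\cite[Theorem~1]{ZX}}]\label{main}
Let $(\bar A,\bar b)$ be a structurally controllable single-input pair, and let $\bar F\in\{0,*\}^{n\times(n+1)}$. For a position $(i,j)$ with $\bar F_{ij}=*$, let $\bar F^{ij}$ be $\bar F$ with that star replaced by zero, and put $\bar H=[\bar A,\bar b]\vee\bar F^{ij}$. Construct $\Omega_j$, $\V_k$ and $\G_{ki^*}$ as in Section~\ref{secnonzero}, with $\bar H$ in place of $\bar U$. Then $(\bar A,\bar b)$ is PTSC w.r.t.\ $\bar F$ if and only if both of the following hold at every such position:

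1) $\grank\bar H[\J_n,\J_{n+1}\setminus\{j\}]=n$, or $\grank\bar H[\J_n\setminus\{i\},\J_{n+1}\setminus\{j\}]=n-2$;

2) for every $k\in\Omega_j$ (if any), the minimum weight of a maximum matching of $\G_{ki^*}$ equals $|\V_k|$.
\end{theorem}
\begin{pf}
The patterns $\bar H$ and $\bar U$ agree outside column $j$, so they give the same $M(\lambda)$. If 1) and 2) hold at $(i,j)$, then Propositions~\ref{zero} and~\ref{nonzero} and Lemma~\ref{translate} show that almost all $t$ have no critical value. If either fails, the same results show that almost all $t$ have one. By Proposition~\ref{pbh}, the two conditions hold exactly when $D$ does not contain $t_{ij}$. Now apply Proposition~\ref{reduce}.
\end{pf}

By (\ref{reach}), the graphs $\G_{ki^*}$ need not be built, and most of the computation depends on $j$ alone.

{\bf Algorithm for verifying Theorem~\ref{main}}: For each nonzero column $j$ of $\bar F$, do the following.
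\begin{itemize}
\item[1.] Compute a maximum matching of $\B(M(0))$, the DM-components of $\B(M(\lambda))$, and all $\gamma_{\rm nz}(\G_k)$.
\item[2.] For each $i$ with $\bar F_{ij}=*$, test Condition~1). Then find $S$, and test that $\gamma_{\rm nz}(\G_k)=0$ for all $\V_k\subseteq S$.
\end{itemize}
The pair is PTSC exactly when all tests succeed.

Step~1 takes $O(n^3)$ time, since $\gamma_{\rm nz}(\G_k)$ requires two assignment problems of size $|\V_k|$ and $\sum_k|\V_k|^3\le n^3$. In Step~2, each generic rank is the size of a maximum matching. Deleting row $i$ removes at most one edge of the matching from Step~1, so one search for an augmenting path gives $\grank M'(0)$. One more graph search gives $S$. These searches cost $O(n^2)$ per row. The total is $O(\kappa n^3)$ when $\bar F$ has $\kappa\ge1$ nonzero columns.

\begin{example}\label{ex}
Let $(4,4)$ be the only perturbed position, let
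\[
U=\left[\begin{array}{cccc|c}
t_{11}&0&0&0&t_{15}\\
0&0&0&0&t_{25}\\
t_{31}&t_{32}&0&0&0\\
0&0&t_{43}&t_{44}&0
\end{array}\right],
\]
and let $[\bar A,\bar b]$ have stars at the other six parameters. The realization with these six equal to $1$ is controllable. Listing the columns in the order $1,5,2,3$ gives
\[
M(\lambda)=\left[\begin{array}{ccc|c}
t_{11}-\lambda&t_{15}&0&0\\
0&t_{25}&-\lambda&0\\
t_{31}&0&t_{32}&-\lambda\\ \hline
0&0&0&t_{43}
\end{array}\right].
\]
Condition~1) holds, since $\grank M(0)=4$. However, $S=\J_4$ and $f=t_{43}\,p$, where
\[
p=t_{11}t_{25}t_{32}-\lambda(t_{25}t_{32}+t_{15}t_{31})
\]
is not pure. In the proof of Proposition~\ref{nonzero}, the choice $\tau=t_{11}$ gives $c=1$ and $g=t_{15}\lambda^2$. The root of $p$ is generically critical, and the pair is not PTSC.
\end{example}

\section{Implications to SCRPs}
As observed in \cite{ZX}, PTSC decides the generic feasibility of the single-input SCRP with complex perturbations. If the pair is PTSC, the problem is infeasible for every controllable realization.

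Otherwise a condition of Theorem~\ref{main} fails at some $(i,j)$, and the proof yields a feasible perturbation. The map $(H_0,\Delta_0)\mapsto H_0+\Delta_0$ from ${\bf S}_{[\bar A,\bar b]}\times{\bf S}_{\bar F}$ to ${\bf S}_{\bar U}$ is linear and onto. So for almost all such pairs, $H=H_0+\Delta_0$ has a critical value $z$. One can take $z=0$ if Condition~1) fails, and a root of $p$ if Condition~2) fails. With $q$ from (\ref{crit}) and $s$ from (\ref{shift}), the perturbation $\Delta_0+sE_{ij}$ makes the system $H_0$ uncontrollable. Its norm is an upper bound on the structured controllability radius. For the realization in Example~\ref{ex} with $\Delta_0=0$, we get $z=s=1/2$ and $q=[-4,4,2,1]^\intercal$.

\section{Conclusion}
We have proved the criterion of Zhang and Xia for single-input PTSC under complex perturbations from the classical controllability tests, two facts on matchings, and elementary polynomial algebra. A factor of $f$ that has nonzero roots must contain a parameter, and the cofactor omitting that parameter's column cannot be divisible by it. This observation replaces the analysis of roots of generic pencils in the original proof.

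\begin{thebibliography}{99}
\footnotesize
\bibitem{Eising} R.~Eising, ``Between controllable and uncontrollable,'' \emph{Systems \& Control Letters}, vol.~4, pp.~263--264, 1984.
\bibitem{Karow} M.~Karow and D.~Kressner, ``On the structured distance to uncontrollability,'' \emph{Systems \& Control Letters}, vol.~58, pp.~128--132, 2009.
\bibitem{Lin} C.-T.~Lin, ``Structural controllability,'' \emph{IEEE Trans. Automat. Control}, vol.~19, pp.~201--208, 1974.
\bibitem{Mayeda} H.~Mayeda and T.~Yamada, ``Strong structural controllability,'' \emph{SIAM J. Control Optim.}, vol.~17, pp.~123--138, 1979.
\bibitem{ZX} Y.~Zhang and Y.~Xia, ``PTSC: a new definition for structural controllability under numerical perturbations,'' arXiv:2103.11908, 2021.
\bibitem{ZXWZ} Y.~Zhang, Y.~Xia, G.~Wang, and J.~Zhang, ``Perturbation-tolerant structural controllability for linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~69, pp.~4102--4109, 2024.
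\bibitem{PSSC} Y.~Zhang and Y.~Xia, ``Partial strong structural controllability,'' \emph{Automatica}, vol.~141, 2022.
\bibitem{Murota} K.~Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{Hosoe} S.~Hosoe and K.~Matsumoto, ``On the irreducibility condition in the structural controllability theorem,'' \emph{IEEE Trans. Automat. Control}, vol.~24, pp.~963--966, 1979.
\bibitem{Woude} J.~W.~van der Woude, ``The generic number of invariant zeros of a structured linear system,'' \emph{SIAM J. Control Optim.}, vol.~38, pp.~1--21, 1999.
\bibitem{Belur} M.~N.~Belur and S.~Sivasubramanian, ``Structural controllability: an undirected graph approach,'' arXiv:1006.5207, 2010.
\bibitem{Gilbert} J.~R.~Gilbert, ``Predicting structure in sparse matrix computations,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~15, pp.~62--79, 1994.
\bibitem{Hautus} M.~L.~J.~Hautus, ``Controllability and observability conditions of linear autonomous systems,'' \emph{Indag. Math.}, vol.~31, pp.~443--448, 1969.
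\bibitem{Berczi} K.~B\'erczi, S.~Iwata, J.~Kato, and Y.~Yamaguchi, ``Making bipartite graphs DM-irreducible,'' arXiv:1612.08828, 2016.
\end{thebibliography}

\end{document}
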